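# Oracle Estimation in Additive Triangular Models with Heterogeneous Effects and Many Endogenous Regressors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a triangular model with $d$ endogenous regressors in which every individual has a different additive response function. These functions may depend on all $d$ first-stage errors. In a Gaussian example, the usual additive control function fit can then have any polynomial shape although the effect of interest is one constant. We estimate instead the average marginal effect at a given level of one regressor, and its integral. We assume independent instruments, bounded regressors and errors in the first stage, and a bounded sum of the components' Hölder norms of order $s\ge2$. For the regressor of interest only, the first-stage error needs a smooth conditional density and the first-stage mean needs a score. With a sparse additive first stage and $\log d=o(n)$, the minimax rates are $n^{-(s-1)/(2s+1)}+\sqrt{\log d/n}$ and $n^{-s/(2s+1)}+\sqrt{\log d/n}$. When the first-stage and dimension terms are negligible, our undersmoothed estimator is asymptotically normal. It has the oracle variance if the homogeneous additive model happens to hold. Weakening independence to mean independence brings back the curse of dimensionality.

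**Keywords:** Additive Regression, Balancing Weights, Control Function, Heterogeneous Effects, Minimax Rate, Oracle Estimation

**JEL Classification Codes:** C14, C26, C36

## 1 Introduction

The triangular model of Newey et al. (1999) handles endogeneity by adding the first-stage errors to the regression as control variables. Each endogenous regressor therefore adds two dimensions. Ozabaci, Henderson and Su (2014; OHS below) respond by making the first stage, the structural function and the control function additive. They show that a component and its gradient can then be estimated as well as by an oracle who knows the other components.

Their application asks which children gain from child care and which are harmed. A model with common additive components says little about this, because it assigns the same return to any two children who receive the same amount of care. Suppose instead that each child has a different response function and that parents act on it. Then every regressor interacts with the whole vector of control variables. One seems forced to choose between a fast estimator of the wrong quantity and a regression whose components each have $d+1$ arguments.

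This paper shows that the choice is unnecessary when the instruments are independent of the first-stage errors. Conditioning on the instruments averages out the errors, whatever their dimension. What remains is a sum of functions of two first-stage means, and such sums can be removed by reweighting the sample. The high-dimensional regression function never has to be estimated consistently.

We obtain three main results under the support, smoothness and relevance conditions of Section 3.1.

1. The average marginal effect at a point is estimable at the one-dimensional rate, plus the first-stage error, plus $\sqrt{\log d/n}$. No smoothness is needed in the first-stage errors of the other regressors.
2. When the last two terms are negligible, the undersmoothed estimator is asymptotically normal. In the homogeneous additive model it has the oracle variance, so robustness to heterogeneity costs nothing to first order.
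3. With a sparse additive first stage, the rates are minimax. For $s=2$, the one-dimensional rate for the marginal effect is attainable exactly when $\log d=O(n^{3/5})$. Neither independence nor additivity across regressors can simply be dropped.

Control function identification with heterogeneous effects is developed by Florens et al. (2008) and Imbens and Newey (2009). Masten and Torgovitsky (2016) and Newey and Stouli (2021) study random coefficients on finitely many known functions. For homogeneous effects and exogenous regressors, oracle results are given by Horowitz and Mammen (2004) and, in sparse high-dimensional models, by Gregory et al. (2021) and Guo et al. (2022). The closest inference result we know is that of Fan et al. (2024), who allow one endogenous regressor with a common response function and many sparse linear covariates. Sunada (2026) treats a separable outcome equation with a nonseparable first stage. We know of no earlier result that gives the one-dimensional rate, for every $d$, with heterogeneous nonparametric effects of many endogenous regressors.

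Several of our tools are borrowed. Integration by parts against a score goes back to average derivative estimation (Härdle and Stoker, 1989). Adjusting kernel weights to remove nuisance components is the idea of Guo et al. (2022). Our weights are minimax balancing weights in the sense of Athey et al. (2018) and Hirshberg and Wager (2021). The lower bounds adapt mixture arguments of Cai and Guo (2017) and Robins et al. (2009). The new step is the reduction in Section 2.1, which makes these tools applicable however the outcome depends on the other control variables.

Section 2 gives the model and estimator, and Section 3 the asymptotic theory. Section 4 removes the score condition for fixed $d$. Section 5 computes the additive fit in an example with heterogeneous effects, and Section 6 concludes. Proofs are in the appendix.

## 2 Methodology

For $t=k+r$ with integer $k\ge0$ and $r\in(0,1]$, let $\|q\|_{C^t}$ be the largest of the sup-norms of the derivatives of order at most $k$ and the $r$-Hölder constants of those of order $k$. The $C^0$ norm is the sup-norm. A dot denotes a univariate derivative, and $\partial_1$ the derivative in the first argument. We write $u_{-1}=(u_2,\dots,u_d)$, and $\|\cdot\|_p$ for the $L^p$ norm on the real line.

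### 2.1 Model

Consider the system

$$
Y=\sum_{l=1}^d G_l(X_l,\eta)+\varepsilon,\qquad \mathbf X=\mathbf V+\mathbf U,\qquad \mathbf V=m(\mathbf Z),\tag{2.1}
$$

where $d\ge2$ and the instruments $\mathbf Z$ are independent of $(\mathbf U,\eta,\varepsilon)$. The unobserved trait $\eta$ may have any dimension and may be related to $\mathbf U$. An included exogenous regressor is a coordinate with $U_l=0$.

Put $\mu_l(x_l,\mathbf u)=E[G_l(x_l,\eta)\mid\mathbf U=\mathbf u]$ and absorb $E(\varepsilon\mid\mathbf U)$ into $\mu_1$. Then

$$
E(Y\mid\mathbf Z,\mathbf U)=\mu(\mathbf X,\mathbf U),\qquad \mu(\mathbf x,\mathbf u)=\sum_{l=1}^d\mu_l(x_l,\mathbf u).\tag{2.2}
$$

The OHS outcome equation is the case $\mu_l=g_l(x_l)+\lambda_l(u_l)$. We call it the *homogeneous model*.

Fix an interval $\mathcal I=[x_-,x_+]$ of positive length and a point $x\in\mathcal I$. Our targets are

$$
\gamma_1=\theta(x),\qquad \gamma_0=\int_{\mathcal I}\theta(t)\,dt,\qquad\text{where}\quad\theta(t)=E[\partial_1\mu(\mathbf X,\mathbf U)\mid X_1=t].
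$$

When derivatives and expectations commute, $\theta(t)=E[\partial_1G_1(X_1,\eta)\mid X_1=t]$. This is the local average response of Altonji and Matzkin (2005), and $\gamma_0$ is an accumulated local effect in the sense of Apley and Zhu (2020). In the homogeneous model, $\gamma_1=\dot g_1(x)$ and $\gamma_0=g_1(x_+)-g_1(x_-)$.

Here is the reduction. For a compactly supported Lipschitz function $\varphi$, define

$$
q(\mathbf v)=E[\varphi(v_1+U_1)\,\mu(\mathbf v+\mathbf U,\mathbf U)].
$$

The expectation removes $\mathbf U$, so $q$ is a sum of functions of the pairs $(v_1,v_l)$. By independence and differentiation in $v_1$, any weight $a=a(\mathbf Z)$ satisfies

$$
E\big[\{\dot\varphi(X_1)+a\varphi(X_1)\}Y+\varphi(X_1)\partial_1\mu(\mathbf X,\mathbf U)\mid\mathbf Z\big]=\partial_1q(\mathbf V)+a\,q(\mathbf V).\tag{2.3}
$$

Suppose that the right side has mean zero for every function of a pair $(V_1,V_l)$. Then, with $f$ the density of $X_1$,

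$$
\int\varphi\,\theta f=-E\big[\{\dot\varphi(X_1)+a\varphi(X_1)\}Y\big].\tag{2.4}
$$

Thus $\theta$ is identified by a condition on two-dimensional functions of the first stage.

### 2.2 Estimation

Split the $n$ observations into three equal folds A, B and C. Let $\mathbb E_n$ denote the average over fold C, and let $\|a\|_n^2=\mathbb E_na^2$. Let $K$ be a kernel and $K_h(t)=K(t/h)/h$. The constants $s$ and $L$ are those of Section 3.1.

1. **Pilots.** On fold A, compute an estimator $\widehat m$ of $m$ with values in $[-1,1]^d$. Put $\widehat{\mathbf V}_i=\widehat m(\mathbf Z_i)$ and $\widehat{\mathbf U}_i=\mathbf X_i-\widehat{\mathbf V}_i$. On fold B, estimate $f$ by the kernel estimator $\widehat f$ with bandwidth $n^{-1/(2s+1)}$. Also on fold B, let $\widehat\mu$ be a least squares fit of $Y$ on $(\mathbf X,\widehat{\mathbf U})$ over
$$
\mathcal G=\Big\{\sum_{l,k=1}^d c_{lk}(x_l,u_k):\ \sum_{l,k}\|c_{lk}\|_{C^s(\mathbb R^2)}\le L\Big\}.
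$$
Put $\widehat R_i=Y_i-\widehat\mu(\mathbf X_i,\widehat{\mathbf U}_i)$.

2. **Balancing.** For weights $(w_i,a_i)$ on fold C, define the imbalance
$$
\mathcal B(w,a)=\max_{2\le l\le d}\ \sup_{\|q\|_{C^s(\mathbb R^2)}\le1}\big|\mathbb E_n[w\,\partial_1q(\widehat V_1,\widehat V_l)+a\,q(\widehat V_1,\widehat V_l)]\big|.
$$
Set $w_i=1$, and let $a$ minimize $\mathcal B(1,a)$ subject to $\|a\|_n\le2L$. This is a convex program. Other choices of $w$ appear only in Section 4.

3. **Smoothing.** Put $\varphi_1(t)=K_h(t-x)/\widehat f(x)$ and $\varphi_0(t)=\int_{\mathcal I}K_h(t-y)\widehat f(y)^{-1}dy$. Define
$$
S_i(\varphi)=w_i\varphi(X_{1i})\,\partial_1\widehat\mu(\mathbf X_i,\widehat{\mathbf U}_i)-\{w_i\dot\varphi(X_{1i})+a_i\varphi(X_{1i})\}\widehat R_i .
$$
For $j=0,1$, let $\widehat\gamma_j$ be the average of $\mathbb E_nS(\varphi_j)$ over the three cyclic rotations of the folds.

For standard errors we use $\widehat\sigma_j^2=n^{-1}\sum_{i=1}^n\dot\varphi_j(X_{1i})^2\widehat R_i^2$. Each observation enters with the rotation in which it belongs to fold C.

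The class $\mathcal G$ contains the homogeneous models whose norms sum to at most $L$, but it need not contain $\mu$. The pilot $\widehat\mu$ serves only to reduce variance.

## 3 Asymptotic properties

### 3.1 Assumptions

Fix $s\ge2$ and $L\ge1$. The dimension $d$ and the law of the data may change with $n$. The upper bounds hold along every sequence of laws that satisfies the following assumptions with the same constants.

**Assumption A1.** The observations are IID, $\mathbf Z$ is independent of $\mathbf U$, and (2.2) holds. Also $\mathbf V\in[-1,1]^d$, $\mathbf U\in[-L,L]^d$ and $E(Y^4\mid\mathbf Z,\mathbf U)\le L^4$.

**Assumption A2.** (i) For every $u_{-1}$, the map $(x_l,u_1)\mapsto\mu_l(x_l,\mathbf u)$ has $C^s(\mathbb R^2)$ norm at most $b_l$, where $\sum_lb_l\le L$.

(ii) $U_1$ has a conditional density $p(\cdot\mid u_{-1})$ with $C^s(\mathbb R)$ norm at most $L$.

(iii) $f\ge1/L$ on $\mathcal I$.

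**Assumption A3.** There is $\rho=\rho(\mathbf Z)$ with $E\rho^4\le L^4$ such that, for all $l\ge2$ and $q\in C^s(\mathbb R^2)$,
$$
E[\partial_1q(V_1,V_l)+\rho\,q(V_1,V_l)]=0 .
$$

**Assumption A4.** $\max_l\int(\widehat m_l-m_l)^2dP_{\mathbf Z}=O_P(\Delta_n^2)$, and
$$
r_n\equiv\Delta_n+\frac{\log n+\sqrt{\log d}}{\sqrt n}\to0 .
$$

**Assumption A5.** $K$ is symmetric, Lipschitz and supported on $[-1,1]$. It satisfies $\int K=1$ and $\int t^kK(t)dt=0$ for integers $1\le k<s$. Also $h\to0$ and $nh\to\infty$.

A1 is stronger than the mean independence used by OHS, and A2(ii) differs from their density conditions. Our theorems therefore do not contain theirs.

A2(i) requires only boundedness and measurability in $u_{-1}$. It allows every regressor to matter. For fixed $d$, the bound on $\sum b_l$ adds nothing to smoothness.

A3 is the relevance condition. It holds if the density of $V_1$ given $V_{-1}$ is absolutely continuous on the line and its logarithmic derivative, the score, has a bounded fourth moment. It places no restriction on the dependence among $V_2,\dots,V_d$. We neither estimate $\rho$ nor assume that it is smooth.

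### 3.2 Theorems

The first theorem gives the rate of convergence.

**Theorem 3.1** *Suppose that A1–A5 hold and $h=n^{-1/(2s+1)}$. Then, for $j=0,1$,*
$$
\widehat\gamma_j-\gamma_j=O_P\Big(n^{-(s-j)/(2s+1)}+\Delta_n+\sqrt{\log d/n}\Big).
$$

Let $\mu^*$ minimize $E\{Y-g(\mathbf X,\mathbf U)\}^2$ over $g\in\mathcal G$. Put $R=Y-\mu^*(\mathbf X,\mathbf U)$ and $e=Y-\mu(\mathbf X,\mathbf U)$, and define
$$
\psi_1(t)=-\frac{\dot K_h(t-x)}{f(x)},\qquad \psi_0(t)=\frac{K_h(t-x_+)}{f(x_+)}-\frac{K_h(t-x_-)}{f(x_-)}.
$$

**Theorem 3.2** *Let $j\in\{0,1\}$. Suppose that A1–A5 hold, $\mathrm{Var}(Y\mid\mathbf Z,\mathbf U)\ge1/L$, $nh^{2s+1}\to0$ and $nh^{2j+1}r_n^2\to0$.*

*(i) (Normality) We have*
$$
\widehat\gamma_j-\gamma_j=\frac1n\sum_{i=1}^n\big\{\psi_j(X_{1i})R_i-E[\psi_j(X_1)R]\big\}+o_P\big((nh^{2j+1})^{-1/2}\big),\tag{3.1}
$$
*and $\sqrt n(\widehat\gamma_j-\gamma_j)/\widehat\sigma_j\overset{D}{\to}N(0,1)$.*

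*(ii) (Oracle property) If $\mu\in\mathcal G$, the leading term is $n^{-1}\sum_i\psi_j(X_{1i})e_i$. If moreover the law is fixed and $\sigma^2(t)=E(e^2\mid X_1=t)$ is continuous, the limiting variance of $\sqrt{nh^{2j+1}}(\widehat\gamma_j-\gamma_j)$ is*
$$
\frac{\sigma^2(x)}{f(x)}\int\dot K^2\quad(j=1),\qquad\Big\{\frac{\sigma^2(x_-)}{f(x_-)}+\frac{\sigma^2(x_+)}{f(x_+)}\Big\}\int K^2\quad(j=0).
$$

In the homogeneous model, these are the variances of a univariate kernel regression of $g_1(X_1)+e$ on $X_1$. For a direct comparison, let $s=2$ and let $K_0$ be a symmetric bounded density on $[-1,1]$. The choice
$$
K(t)=\frac{\int_t^\infty yK_0(y)dy}{\int y^2K_0(y)dy}
$$
gives exactly the local-linear gradient variance in Theorem 3.2 of OHS. Part (i) keeps the confidence interval valid when the homogeneous model is false.

We next show that the rates cannot be improved. Let $\mathcal P_n$ be the set of laws that satisfy A1–A3 and $E\mathbf U=0$ and have a *sparse additive first stage*. This means that $\mathbf Z\in[-1,1]^{d_z}$ with $d\le d_z\le d^L$, and that each $m_l$ is a sum of at most $L$ functions of single instruments, each with $C^s[-1,1]$ norm at most $L$. Which instruments enter is unknown.

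**Theorem 3.3** *Let $L$ be large enough, depending on $s$ and $\mathcal I$, and let $\log d=o(n)$. For $j=0,1$, the minimax rate for $\gamma_j$ over $\mathcal P_n$ is*
$$
\varrho_{n,j}=n^{-(s-j)/(2s+1)}+\sqrt{\log d/n}.
$$
*That is, $\widehat\gamma_j-\gamma_j=O_P(\varrho_{n,j})$ uniformly over $\mathcal P_n$ for a suitable $\widehat m$, and for some $c>0$,*
$$
\liminf_{n\to\infty}\ \inf_{\widetilde\gamma}\ \sup_{P\in\mathcal P_n}P\big(|\widetilde\gamma-\gamma_j|\ge c\varrho_{n,j}\big)\ge\tfrac14 .
$$
*The lower bound already holds in the homogeneous model with $m$ known.*

Hence the one-dimensional rate is attainable if and only if $\log d=O(n^{(2j+1)/(2s+1)})$. Heterogeneity does not change the minimax rate or this threshold.

The last theorem concerns the two structural assumptions.

**Theorem 3.4** *Fix $d\ge2$ and $t\ge0$, let $L$ be large enough, and let $m$ be known and linear. Consider either of the following families, where the formulas for $\mu$ hold on the support.*

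*(i) A1–A3 hold, except that independence is weakened to $E(\mathbf U\mid\mathbf Z)=0$. Also $\mu=\beta x_1+\lambda(\mathbf u)$ with $\|\lambda\|_{C^t}\le L$.*

*(ii) A1–A3 hold, except for additivity in $x_{-1}$ and the corresponding part of A2(i). Also $\mu=\beta(x_1-u_1)+g(x_{-1})$ with $\|g\|_{C^t}\le L$.*

*There is $c>0$ such that, for all large $n$, every estimator of $\beta$ errs by at least $cn^{-4t/(d-1)}$ with probability at least $1/4$ under some law in the family.*

Under mean independence alone, therefore, no fixed degree of smoothness of a nonadditive control function avoids the curse of dimensionality. For $t=0$, which A2 allows, there is no uniformly consistent estimator even with two regressors.

## 4 Designs without a score

A3 fails when the density of $\mathbf V$ jumps at the edge of its support, as it does for a uniform design. For the marginal effect this can be repaired by letting the data discard a vanishing fraction of the sample.

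Let $A_n\to\infty$. In Step 2, choose $(w,a)$ to maximize $\mathbb E_nw$ subject to
$$
0\le w_i\le1,\qquad\|a\|_n\le A_n,\qquad\mathcal B(w,a)\le A_nr_n .
$$
This program is convex, and $(0,0)$ is feasible. Let $\widetilde\theta$ be the average over rotations of $\mathbb E_nS(\varphi_1)/\mathbb E_n[w\varphi_1(X_1)]$.

**Theorem 4.1** *Fix $d$ and the law of the data. Keep the conditions of Theorem 3.2 for $j=1$, but replace A3 by the condition that $\mathbf V$ has a density that is continuous almost everywhere. Suppose that $hA_n\to0$ and $nh^3A_n^2r_n^2\to0$. Then $\widetilde\theta-\theta_n$ has the expansion on the right side of (3.1) with $j=1$. Here $\theta_n$ is an average of $\partial_1\mu_1(x,\mathbf u)$ over $\mathbf u$, with data-dependent nonnegative weights of total mass one, and $\theta_n\overset{P}{\to}\theta(x)$.*

If the effect of $X_1$ is common to all individuals, then $\theta_n=\dot g_1(x)$ exactly. In the homogeneous model we thus obtain the oracle distribution without a lower bound on the density of $\mathbf V$ or on the eigenvalues of a design matrix.

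## 5 The additive fit under heterogeneous effects

The population version of the OHS estimator projects $Y$ on the sums $\sum_l\{g_l(X_l)+\lambda_l(U_l)\}$. We compute this projection in an example. The example is Gaussian, and so outside A1, because this gives closed forms.

Let $(V_1,V_2)$ be standard bivariate normal with correlation $\kappa$, where $0<|\kappa|<1$. Let $U_1$ and $U_2$ be standard normal and independent of each other and of $\mathbf V$.

**Proposition 5.1** *Let $Q$ be any polynomial, and put $\beta=E\dot Q(X_1)$. There is a polynomial $A$ such that, for*
$$
Y=\beta X_1+\eta X_2,\qquad\eta=A(U_1),
$$
*the component $g_1$ of the additive projection equals $Q$ up to a constant.*

Every individual here has the same return $\beta$ to $X_1$, and $\theta\equiv\beta$. The shape of $g_1$ comes entirely from heterogeneity in the return to the *other* regressor. This is a nonparametric relative of the contamination bias of Goldsmith-Pinkham et al. (2024).

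For instance, $Y=\beta X_1-U_1X_2$ gives the fitted gradient
$$
\dot g_1(x)=\beta-\frac{6\kappa x}{9-\kappa^4}.
$$
With $\beta=1/4$ and $\kappa=1/2$, the fit reports decreasing returns and classifies about 30 percent of the population as harmed, although everyone gains. This does not show that the empirical findings of OHS are wrong. It shows that the additive fit alone cannot establish findings of that kind.

## 6 Conclusion

With independent instruments and the regularity conditions above, the curse of dimensionality is avoided as soon as each individual's response is additive. Individuals need not share a response function, and the control function need not be additive. With a sparse additive first stage, the optimal price of many endogenous regressors is $\sqrt{\log d/n}$.

The results are pointwise and treat $s$ and a bound $L$ as known. The oracle variance is proved only when $\mu\in\mathcal G$. We have not studied numerical implementation or finite-sample performance.

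## Appendix

### A Proof of the Results in Section 3

Fix one rotation of the folds. In the upper bounds, $C$ depends only on $s$, $L$, $\mathcal I$ and $K$. Let $\mathcal F$ be generated by folds A and B and the instruments in fold C.

The weights $(w,a)$ are $\mathcal F$-measurable. Given $\mathcal F$, the observations in fold C are independent and each $\mathbf U_i$ has its marginal law. The density of $X_1$ given $\mathbf Z$ is at most $L$. Hence, for any function $\xi$ and $k=2,4$,
$$
E\big[|\xi(X_1)|^k(1+|Y|)^k\mid\mathbf Z\big]\le C\|\xi\|_k^k.\tag{A.1}
$$

**Lemma A.1** *Let $1\le t\le s$, and let $\nu(\mathbf x,\mathbf u)=\sum_l\nu_l(x_l,\mathbf u)$ be continuously differentiable in $x_1$. Suppose that $(x_l,u_1)\mapsto\nu_l$ has $C^t$ norm at most $b_l$ for every $u_{-1}$. For Lipschitz $\varphi$ with compact support, put $q(\mathbf v)=E[\varphi(v_1+U_1)\nu(\mathbf v+\mathbf U,\mathbf U)]$. Under A2(ii),*
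$$
q(\mathbf v)=\sum_{l\ge2}q_l(v_1,v_l),\qquad\sum_{l\ge2}\|q_l\|_{C^t}\le C\|\varphi\|_1\sum_lb_l,
$$
*and $\partial_1q(\mathbf v)=E[\dot\varphi\,\nu+\varphi\,\partial_1\nu]$, with the same arguments as in the definition of $q$.*

**Proof.** Condition on $U_{-1}$ and substitute $y=v_1+u_1$. For $l\ge2$, the contribution of $\nu_l$ is
$$
\int\varphi(y)\,E\big[\nu_l\big(v_l+U_l,(y-v_1,U_{-1})\big)\,p(y-v_1\mid U_{-1})\big]dy .
$$
For fixed $(y,U_{-1})$, the expression in brackets has $C^t$ norm at most $Cb_l$ as a function of $(v_1,v_l)$. Integrating gives the bound for this term.

For $l=1$, the first argument of $\nu_1$ is $y$. That term depends only on $v_1$, obeys the same bound, and is added to $q_2$.

Finally, the integrand in the definition of $q$ is uniformly Lipschitz in $v_1$. It is almost surely differentiable at any given $v_1$, because $U_1$ has a density. Dominated convergence gives the formula for $\partial_1q$. ∎

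Let $D_n$ be the largest empirical $L^2$ norm of $\widehat V_l-V_l$, over all $l$ and over folds B and C. Let $\mathcal B^\circ$ be $\mathcal B$ with $\mathbf V$ in place of $\widehat{\mathbf V}$. Since $s\ge2$, both $q$ and $\partial_1q$ are Lipschitz. For $0\le w\le1$, the Cauchy–Schwarz inequality therefore gives
$$
|\mathcal B(w,a)-\mathcal B^\circ(w,a)|\le C(1+\|a\|_n)D_n.\tag{A.2}
$$

**Lemma A.2** *Suppose that A1 and A4 hold.*

*(i) $D_n=O_P(r_n)$.*

*(ii) Let $w^*(\mathbf Z)\in[0,1]$ and $E\rho^*(\mathbf Z)^2=O(1)$. Suppose that $E[w^*\partial_1q(V_1,V_l)+\rho^*q(V_1,V_l)]=0$ for all $l\ge2$ and $q\in C^s(\mathbb R^2)$. Then $\mathcal B(w^*,\rho^*)=O_P(r_n)$.*

*(iii) $\int(\widehat\mu-\mu^*)^2dP_{\mathbf X,\mathbf U}=O_P(r_n)$.*

**Proof.** (i) Condition on fold A. The variable $(\widehat V_l-V_l)^2$ lies in $[0,4]$, so its variance is at most four times its mean. By Bernstein's inequality, its fold average is at most twice its mean plus $Cy/n$, with probability at least $1-e^{-y}$. A union bound over $l$ gives the claim.

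(ii) Let $\mathcal H$ be a union of at most $d^2$ classes, each consisting of the functions with $C^1$ norm at most one of a fixed pair of bounded coordinates. Its sup-norm entropy at radius $\epsilon$ is at most $2\log d+C\epsilon^{-2}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1).

For a random variable $\xi$, a sup-norm $\epsilon$-net of $\mathcal H$ gives an empirical $\epsilon\|\xi\|_n$-net of $\xi\mathcal H$. Apply symmetrization and Dudley's entropy integral, truncated at $n^{-1/2}$. This yields
$$
E\sup_{g\in\mathcal H}|(\mathbb E_n-E)\xi g|\le C(E\xi^2)^{1/2}\,\frac{\log n+\sqrt{\log d}}{\sqrt n},\tag{A.3}
$$
and the same bound for the Rademacher average. Use (A.3) with $(\xi,g)=(w^*,\partial_1q)$ and with $(\rho^*,q)$. It follows that $\mathcal B^\circ(w^*,\rho^*)=O_P(r_n)$. Now use (A.2) and (i).

(iii) The class $\mathcal G$ is convex, bounded by $L$, and compact under locally uniform convergence. In particular, the minimizers exist. For $g=\sum c_{lk}\in\mathcal G$,
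$$
|g(\mathbf X,\widehat{\mathbf U})-g(\mathbf X,\mathbf U)|\le\sum_{l,k}\|c_{lk}\|_{C^s}|\widehat V_k-V_k|.\tag{A.4}
$$
The right side has empirical norm at most $LD_n$. Replacing $\widehat{\mathbf U}$ by $\mathbf U$ therefore changes the least squares criterion by $O_P(r_n)$, uniformly over $\mathcal G$.

Next, $\mathcal G$ lies in a constant multiple of the convex hull of a class $\mathcal H$ as in (ii). So (A.3) bounds the empirical process of $Yg$. Combined with the contraction inequality, it also bounds that of $g^2$. Hence $\widehat\mu$ has excess risk $O_P(r_n)$ relative to $\mu^*$. By convexity of $\mathcal G$, the excess risk is at least the squared distance in the statement. ∎

**Lemma A.3** *Suppose that A1, A2 and A4 hold. Let $(w,a)$ be $\mathcal F$-measurable, with $0\le w\le1$ and $\|a\|_n\le A$. Let $\varphi$ be Lipschitz with compact support, depend only on fold B, and satisfy $\|\varphi\|_1=O_P(1)$. Then*
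$$
\mathbb E_nS(\varphi)=\mathbb E_n\big\{w\,E[\varphi\,\partial_1\mu\mid\mathcal F]\big\}-(\mathbb E_n-E)(\dot\varphi R)+O_P(\zeta_n),
$$
*where the last expectation holds $\varphi$ fixed and*
$$
\zeta_n=\mathcal B(w,a)+(1+A)\Big(r_n+\frac{\|\varphi\|_2}{\sqrt n}\Big)+\frac{\|\dot\varphi\|_2}{\sqrt n}\big(\|1-w\|_n+r_n^{1/4}\big).
$$

**Proof.** *Conditional mean.* Let $S_i^\circ$ be $S_i$ with $\mathbf U_i$ in place of $\widehat{\mathbf U}_i$. Apply Lemma A.1 to $\nu=\mu-\widehat\mu$ with $t=s$. This gives
$$
E(S_i^\circ\mid\mathcal F)=w_iE[\varphi\,\partial_1\mu\mid\mathcal F]-\{w_i\partial_1q(\mathbf V_i)+a_iq(\mathbf V_i)\}.
$$
The average of the term in braces is at most $C\|\varphi\|_1\mathcal B^\circ(w,a)$ in absolute value. By (A.2), it is $O_P\{\mathcal B(w,a)+(1+A)r_n\}$.

For the generated regressors, put $\boldsymbol\delta_i=\mathbf V_i-\widehat{\mathbf V}_i$, which is $\mathcal F$-measurable, and let
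$$
\nu^{(i)}(\mathbf x,\mathbf u)=\widehat\mu(\mathbf x,\mathbf u+\boldsymbol\delta_i)-\widehat\mu(\mathbf x,\mathbf u).
$$
Then $S_i-S_i^\circ=w_i\varphi\,\partial_1\nu^{(i)}+(w_i\dot\varphi+a_i\varphi)\nu^{(i)}$.

Write $\widehat\mu=\sum c_{lk}$. Since $s\ge2$, Lemma A.1 applies to $\nu^{(i)}$ with $t=1$ and $\sum_lb_l\le C\sum_{l,k}\|c_{lk}\|_{C^s}|\delta_{ki}|$. Therefore
$$
|E(S_i-S_i^\circ\mid\mathcal F)|\le C\|\varphi\|_1(1+|a_i|)\sum_{l,k}\|c_{lk}\|_{C^s}|\delta_{ki}|.
$$
By the Cauchy–Schwarz and Minkowski inequalities, the average of the right side is at most $C\|\varphi\|_1(1+A)D_n$.

*Fluctuation.* Decompose
$$
S_i+\dot\varphi R_i=\{w_i\varphi\,\partial_1\widehat\mu-a_i\varphi\widehat R_i\}+(1-w_i)\dot\varphi R_i-w_i\dot\varphi(\widehat R_i-R_i).
$$
By (A.1), the averages of the first two terms have conditional variances at most $C(1+A^2)\|\varphi\|_2^2/n$ and $C\|1-w\|_n^2\|\dot\varphi\|_2^2/n$.

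In the third term, $\widehat R_i-R_i=(\mu^*-\widehat\mu)-\nu^{(i)}$. By (A.4), the part with $\nu^{(i)}$ contributes a variance of at most $CD_n^2\|\dot\varphi\|_2^2/n$. For the other part, hold $\widehat\mu$ fixed and define
$$
H(y)=E\Big[(\widehat\mu-\mu^*)^2\big((y,X_{-1}),(y-V_1,U_{-1})\big)\,p(y-V_1\mid U_{-1})\Big].
$$
This function is nonnegative and $C$-Lipschitz. Its integral is $O_P(r_n)$ by Lemma A.2(iii). Since $(\sup H)^2\le C\int H$, we get $\sup H=O_P(r_n^{1/2})$, and so
$$
E[\dot\varphi(X_1)^2(\widehat\mu-\mu^*)^2]=\int\dot\varphi^2H=O_P(r_n^{1/2})\|\dot\varphi\|_2^2.\tag{A.5}
$$
Markov's inequality transfers this bound to the conditional variance given $\mathcal F$. Chebyshev's inequality now gives the lemma with $\dot\varphi R$ centered at its conditional mean.

By Lemma A.1 with $\nu=\mu-\mu^*$,
$$
|E(\dot\varphi R\mid\mathbf Z)|\le C\|\varphi\|_1.\tag{A.6}
$$
Changing to the unconditional mean therefore costs $O_P(n^{-1/2})$. ∎

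**Proof of Theorems 3.1 and 3.2.** By A3 and Chebyshev's inequality, $\|\rho\|_n\le2L$ with probability tending to one. On this event $\rho$ is feasible in Step 2. Lemma A.2(ii) then gives $\mathcal B(1,a)\le\mathcal B(1,\rho)=O_P(r_n)$.

Put $J=\theta f$. We have
$$
\begin{aligned}
f(y)&=E\,p(y-V_1\mid U_{-1}),\\
J(y)&=E\big[\partial_1\mu_1\big(y,(y-V_1,U_{-1})\big)\,p(y-V_1\mid U_{-1})\big].
\end{aligned}\tag{A.7}
$$
Hence $\|f\|_{C^s}+\|J\|_{C^{s-1}}\le C$.

The usual bias and variance bounds show that $\widehat f$ has mean squared error $O(n^{-2s/(2s+1)})$ at each point, uniformly in the point. They also show that its derivative is consistent in $L^2(\mathcal I)$. So $\widehat f$ is uniformly consistent on $\mathcal I$, and $1/\widehat f$ is bounded there with probability tending to one.

Direct differentiation gives
$$
\dot\varphi_0=\frac{K_h(\cdot-x_-)}{\widehat f(x_-)}-\frac{K_h(\cdot-x_+)}{\widehat f(x_+)}+K_h*\Big\{1_{\mathcal I}\frac{d}{dy}\frac1{\widehat f}\Big\}.
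$$
The last term is $O_P(1)$ in $L^2$. Consequently, for $j=0,1$,
$$
\|\varphi_j\|_1=O_P(1),\qquad\|\psi_j\|_2^2\asymp h^{-2j-1},\qquad\|\varphi_j\|_2+\|\dot\varphi_j+\psi_j\|_2=o_P(\|\psi_j\|_2).\tag{A.8}
$$

Apply Lemma A.3 with $w=1$ and $A=2L$. Its first term averages conditionally IID variables bounded by $C\|\varphi_j\|_1$, so it equals $\int\varphi_jJ+O_P(n^{-1/2})$. We claim that
$$
\int\varphi_jJ=\gamma_j+O_P\big(h^{s-j}+n^{-s/(2s+1)}\big).\tag{A.9}
$$

For $j=1$, the left side is $(K_h*J)(x)/\widehat f(x)$, and (A.9) follows from $J\in C^{s-1}$. For $j=0$, let $\bar J$ be an antiderivative of $J$. By A5, $K_h*\bar J-\bar J=O(h^s)$ uniformly. Integration by parts gives $\int_{\mathcal I}(K_h*J-J)/\widehat f=O_P(h^s)$. Also $\int_{\mathcal I}J(1/\widehat f-1/f)=O_P(n^{-s/(2s+1)})$. This proves (A.9).

By (A.1) and (A.8), we may replace $-\dot\varphi_j$ by $\psi_j$ in the centered average. Averaging over the three rotations, we obtain
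$$
\begin{aligned}
\widehat\gamma_j-\gamma_j={}&\frac1n\sum_{i=1}^n\{\psi_j(X_{1i})R_i-E\psi_jR\}+o_P\big((nh^{2j+1})^{-1/2}\big)\\
&+O_P\big(h^{s-j}+n^{-s/(2s+1)}+r_n\big).
\end{aligned}
$$
The first term is $O_P((nh^{2j+1})^{-1/2})$ by (A.1), which proves Theorem 3.1. Under the bandwidth conditions of Theorem 3.2 the last term is negligible, which proves (3.1).

For normality, note that
$$
\mathrm{Var}(\psi_jR)\ge E[\psi_j^2\,\mathrm{Var}(Y\mid\mathbf Z,\mathbf U)]\ge c\|\psi_j\|_2^2,\qquad E(\psi_jR)^4\le C\|\psi_j\|_2^4/h .
$$
Since $nh\to\infty$, Lyapunov's condition holds. The same bounds show that the sample mean of $(\psi_jR)^2$ is ratio-consistent for $E(\psi_jR)^2$.

Further, $E\psi_jR=O(1)$, by (A.6) for $j=1$ and directly for $j=0$. By (A.1), (A.4), (A.5) and (A.8),
$$
\mathbb E_n(\dot\varphi_j\widehat R+\psi_jR)^2=o_P(\|\psi_j\|_2^2).
$$
Thus $\widehat\sigma_j^2/\mathrm{Var}(\psi_jR)\overset{P}{\to}1$, which completes part (i).

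If $\mu\in\mathcal G$, then $R=e$ almost surely and $E(e\mid X_1)=0$. A change of variables in $E[\psi_j(X_1)^2\sigma^2(X_1)]$ gives part (ii). ∎

**Proof of Theorem 3.3.** *Upper bound.* Let $\epsilon=n^{-s/(2s+1)}$. The admissible functions $m_l$ have a bounded sup-norm $\epsilon$-net whose log-cardinality is at most $C(\epsilon^{-1/s}+\log d)$. Estimate each $m_l$ by least squares over this net.

For $g$ in the net, the excess loss $(X_l-g)^2-(X_l-m_l)^2$ is bounded. Its mean is $\ell(g)=\int(g-m_l)^2dP_{\mathbf Z}$, and its variance is at most $C\ell(g)$. Put $\tau=(\epsilon^{-1/s}+\log d+y)/n$. By Bernstein's inequality and a union bound over $g$ and $l$, with probability at least $1-e^{-y}$ every empirical excess loss lies between $\ell(g)/2-C\tau$ and $2\ell(g)+C\tau$.

The minimizers therefore satisfy $\ell(\widehat m_l)\le C(\epsilon^2+\tau)$. Truncation to $[-1,1]$ does not increase this error. So A4 holds with $\Delta_n=n^{-s/(2s+1)}+\sqrt{\log d/n}$, and Theorem 3.1 applies.

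*Lower bounds.* We use Le Cam's argument in the following form. Suppose that the target is zero under $P_0$ and has a common value of modulus $2\Delta$ under a family of alternatives. Suppose also that a mixture of their $n$-fold products is within total variation distance $1/2$ of $P_0^n$. Then every estimator errs by at least $\Delta$ with probability at least $1/4$ under one of these laws. A $\chi^2$ divergence of at most one is sufficient.

Under $P_0$, the following variables are independent:

- $Z_1$, whose value we denote by $v$, has density $f_0(v)\propto(1-v^2)^4$ on $[-1,1]$.
- $Y,Z_2,\dots,Z_{d_z}$ are uniform on $\{-1,1\}$.
- $U_1$ has a fixed smooth symmetric density with compact support, positive on $\mathcal I+[-2,2]$.

Set $V_l=Z_l$ for $l\le d$ and $U_l=0$ for $l\ge2$. The score of $f_0$ has a finite fourth moment, so $P_0\in\mathcal P_n$ for large $L$. Linear functions below are multiplied by fixed smooth cutoffs equal to one on the support.

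For the first term of $\varrho_{n,j}$, let $h=n^{-1/(2s+1)}$. Take a smooth compactly supported $B$ with $B(0)=\dot B(0)=1$. Give $Y\in\{-1,1\}$ the conditional mean
$$
c\,h^sB\{(X_1-x^*)/h\},
$$
where $x^*=x$ if $j=1$ and $x^*=x_+$ if $j=0$. For large $n$, the target equals $ch^{s-j}$. The $\chi^2$ divergence of one observation is at most $Cc^2h^{2s+1}=Cc^2/n$. A small $c$ gives the bound.

For the second term we may assume $d\ge n^2$, since otherwise the first term dominates. Put
$$
\tau^2=\frac{\log d}{64n},\qquad k=\Big\lfloor\frac1{4\tau}\Big\rfloor,\qquad b=k\tau^2 .
$$
Then $\tau/8\le b\le\tau/4$ for large $n$. For a $k$-subset $T$ of $\{2,\dots,d\}$, let $A_T=\tau\sum_{l\in T}Z_l$, so that $|A_T|\le1/4$. Define $P_T$ by its density relative to $P_0$:
$$
\begin{aligned}
\Lambda_T&=(1+vA_T)\{1+Y(A_T-bv)\}\\
&=1+vA_T+Y\{(1-bv^2)A_T+v(A_T^2-b)\}.
\end{aligned}\tag{A.10}
$$

Under $P_T$, the instruments remain independent of $\mathbf U$, and
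$$
E(Y\mid\mathbf Z,\mathbf U)=-bX_1+bU_1+\tau\sum_{l\in T}X_l .
$$
This is a homogeneous model with a bounded sum of norms, and $\theta=-b$ on $\mathcal I$. A3 holds with $\rho=\dot f_0/f_0+A_T/(1+vA_T)$. Hence $P_T\in\mathcal P_n$.

Let $N=|T\cap T'|$. Under $P_0$,
$$
EA_T^2=b,\qquad EA_TA_{T'}=\tau^2N,\qquad\mathrm{Cov}(A_T^2,A_{T'}^2)=2\tau^4N(N-1)\le\tau^2N .
$$
Terms of odd order have mean zero, so (A.10) gives $E_0\Lambda_T\Lambda_{T'}\le1+3\tau^2N$.

For independent uniform $T$ and $T'$, the overlap $N$ is hypergeometric. Its moment generating function is at most that of the corresponding binomial (Hoeffding, 1963, Theorem 4). The uniform mixture therefore satisfies
$$
1+\chi^2\le Ee^{3n\tau^2N}\le\exp\Big(\frac{k^2d^{3/64}}{d-1}\Big)\to1,
$$
because $k^2\le4n/\log d$ and $d\ge n^2$. Since $b\asymp\sqrt{\log d/n}$, this proves the second bound. The larger of the two bounds is at least half their sum. ∎

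**Proof of Theorem 3.4.** Let $D=d-1$. Under the reference law, keep $v$, $U_1$ and $Y$ as in the preceding proof. Let $\mathbf W$ be independent of them, with $D$ IID coordinates that are uniform on $[-1,-\frac12]\cup[\frac12,1]$. Write $|\mathbf W|$ for the vector of absolute values.

Choose a smooth $\chi$ supported in $(-1,1)^D$ with $\sum_{k\in\mathbb Z^D}\chi(\cdot-k)^2=1$. For independent random signs $\omega_k$, put
$$
A_\omega(\mathbf W)=c\,\delta^t\sum_k\omega_k\,\chi(|\mathbf W|/\delta-k),\qquad b=c^2\delta^{2t},\qquad(8\delta)^D=\frac1{2n^2}.
$$
Multiply $A_\omega$ by a fixed smooth cutoff that equals one on the support of $\mathbf W$ and vanishes near the coordinate hyperplanes. For small $c$, we then have $|A_\omega|\le1/4$ and $\|A_\omega\|_{C^t}\le1$.

Define the alternatives by (A.10), with $A_\omega$ in place of $A_T$. They leave the law of $\mathbf W$ unchanged. At each point, $E_\omega A_\omega=0$ and $E_\omega A_\omega^2=b$. Hence the likelihood ratio of one observation averages to one over $\omega$.

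If the vectors $|\mathbf W_i|$ are pairwise at least $2\delta$ apart in the maximum norm, different observations involve disjoint sets of signs. On that event, the likelihood ratio of the mixture equals one. The complement has probability at most $n^2(8\delta)^D/2=1/4$ under both laws. The total variation distance is thus at most $1/4$.

Under the alternatives, the conditional mean of $Y$ is
$$
-bX_1+bU_1+A_\omega(\mathbf W),
$$
so $\beta=-b$ with $b\asymp n^{-4t/D}$. It remains to place these laws in the two families.

For (i), take $U_{-1}=\mathbf W$, and let $V_{-1}=Z_{-1}$ be uniform on $[-1,1]^D$ and independent of everything else. Since $A_\omega$ is even in each coordinate, $E(\mathbf U\mid\mathbf Z)=0$. For (ii), take $V_{-1}=Z_{-1}=\mathbf W$ and $U_{-1}=0$.

In both cases the density of $V_1$ given $V_{-1}$ is $f_0(v)(1+v\alpha)$, where $|\alpha|\le1/4$ and $\alpha$ does not depend on $v$. So A3 holds. The other conditions are immediate, and Le Cam's argument completes the proof. ∎

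### B Proof of the Results in Sections 4 and 5

**Proof of Theorem 4.1.** Let $f_V$ be the density of $\mathbf V$, and fix $\epsilon>0$. The lower dyadic step functions of $f_V$ increase to $f_V$ almost everywhere. Keep finitely many cubes on which the infimum of $f_V$ is positive, and smooth the step function inside each cube. This gives a smooth compactly supported function $k$ such that
$$
0\le k\le f_V,\qquad\int k\ge1-\epsilon,
$$
and $f_V$ is bounded away from zero on the support of $k$.

Put $w^*=k/f_V$ and $\rho^*=\partial_1k/f_V$. Both are bounded, and
$$
E[w^*\partial_1q+\rho^*q]=\int\partial_1(kq)=0 .
$$
By Lemma A.2(ii), this pair is feasible with probability tending to one. Since $\epsilon$ is arbitrary, the maximizer satisfies $\|1-w\|_n^2\le\mathbb E_n(1-w)=o_P(1)$.

Define $f_w$ and $J_w$ as in (A.7), replacing the expectation over $V_1$ by the weighted average $\mathbb E_n[w\,\cdot\,]$. They obey the same Hölder bounds, and at $x$ they converge in probability to $f$ and $J$. The ratio $\theta_w=J_w(x)/f_w(x)$ is an average of the stated kind, and $\theta_w\overset{P}{\to}\theta(x)$.

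The conditions on $A_n$ make the remainder in Lemma A.3 of order $o_P((nh^3)^{-1/2})$. Using (A.8) and $nh^{2s+1}\to0$, we get
$$
\begin{aligned}
\mathbb E_nS(\varphi_1)&=J_w(x)/\widehat f(x)+(\mathbb E_n-E)(\psi_1R)+o_P\big((nh^3)^{-1/2}\big),\\
\mathbb E_n[w\varphi_1]&=f_w(x)/\widehat f(x)+O_P\big(h^s+(nh)^{-1/2}\big).
\end{aligned}
$$
The second expression tends to one. Subtract $\theta_w$ times the second from the first, divide by the second, and average over rotations. The result follows with $\theta_n$ equal to the average of the three values of $\theta_w$. ∎

**Proof of Proposition 5.1.** For a centered Gaussian variable $\xi$, let $H_k(\xi)$ be the monic Hermite polynomial of degree $k$ for its law. For jointly Gaussian variables, terms of different degrees are orthogonal, and
$$
E[H_k(\xi)H_k(\xi')]=k!\,\mathrm{Cov}(\xi,\xi')^k .
$$
The additive projection can therefore be computed one degree at a time.

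For $k\ge2$, put $Y_k=H_{k-1}(U_1)X_2$. Since $U_1$ and $X_2$ are independent, $Y_k$ is orthogonal to all terms of degree other than $k$, and
$$
E[Y_kH_k(\xi)]=k!\,\mathrm{Cov}(U_1,\xi)^{k-1}\,\mathrm{Cov}(X_2,\xi).
$$
This equals $k!\kappa$ for $\xi=X_1$, and zero for $\xi=X_2,U_1,U_2$.

Let $\alpha_1$ and $\alpha_2$ be the projection coefficients on $H_k(X_1)$ and $H_k(X_2)$. The normal equations for $H_k(U_1)$ and $H_k(U_2)$ force their coefficients to be $-\alpha_1$ and $-\alpha_2$. The remaining equations are
$$
(2^k-1)\alpha_1+\kappa^k\alpha_2=\kappa,\qquad\kappa^k\alpha_1+(2^k-1)\alpha_2=0 .
$$
Hence
$$
\alpha_1=c_k\equiv\frac{\kappa(2^k-1)}{(2^k-1)^2-\kappa^{2k}}\ne0 .
$$
The matrix of this system is nonsingular for every $k\ge1$, so the components are unique up to constants.

Expand $Q(X_1)=Q_0+\beta X_1+\sum_{k\ge2}Q_kH_k(X_1)$. The choice $A(U_1)=\sum_{k\ge2}(Q_k/c_k)H_{k-1}(U_1)$ gives the claim. ∎
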